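\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The autoregression bootstrap for kernel estimates of non-mixing time series:\\ an entropy threshold and a failure at the golden ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Autoregressions with discrete innovations are the standard examples of time series that are not mixing. We ask whether the autoregression bootstrap for kernel estimates is valid for them. For a smooth increasing contraction driven by finitely valued innovations, we show that the bootstrap with a Gaussian pilot kernel is consistent if the stationary law has a density of some fractional smoothness. It is inconsistent if that law has dimension below one. In the linear model with coefficient $\rho$ and innovation entropy $H$, the bootstrap therefore fails for $\rho<e^{-H}$, and it works for all $\rho>e^{-H}$ outside a set of Hausdorff dimension zero. Exceptions do occur: with fair $\pm1$ innovations it works at $\rho=1/2$ and $\rho=1/\sqrt2$ but fails at $\rho=(\sqrt5-1)/2$.\medskip\\
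\noindent{\bf Keywords:} Autoregression bootstrap; Bernoulli convolutions; Kernel regression; Non-mixing processes; Pisot numbers; Small ball probabilities

\noindent{\bf MSC 2020:} Primary: 62M10, 62G09; Secondary: 28A80, 60J05
\end{abstract}

\section{Introduction}
The autoregression bootstrap imitates a time series
\begin{equation}\label{E:model}
X_t=\Psi(X_{t-1})+\eps_t,\qquad t\in\mathbb Z,
\end{equation}
by feeding resampled residuals into an oversmoothed estimate of $\Psi$, called the pilot. Franke, Kreiss and Mammen \cite{FKM} justified it for kernel estimates of real-valued series. Krebs and Franke \cite{KF} formulated it for series of smooth functions with a contracting operator $\Psi$. They avoid mixing conditions, and as their reason they cite the example of Andrews \cite{An}: the series $X_t=\rho X_{t-1}+\eps_t$ with Bernoulli innovations and $0<\rho\le1/2$ is not strongly mixing.

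Their theorem does not cover this example. It requires the small ball probabilities of $\eps_t$ and of $X_t$ to be governed by one function $\phi(h)$, which is impossible when $\eps_t$ has atoms and $X_t$ has none. This paper asks whether the bootstrap is nevertheless valid for such series.

The existing theory does not decide the question. The results in \cite{FKM,FKMN} assume that the innovations have a density. Doukhan and Neumann \cite{DN} allow discrete innovations and use contraction to obtain weak dependence of autoregressive bootstrap processes. Franke and Nyarige \cite{FN} treat linear functional models. Neither work concerns the frequency with which a nonparametrically fitted series visits a shrinking ball, and this frequency determines the variance of a kernel estimate. The regression bootstrap of Zhu and Politis \cite{ZP} keeps the observed regressors, so the issue does not arise there.

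We show that the answer depends on the fine structure of the stationary law $\nu$. The bootstrap is consistent if $\nu$ has a density with a H\"older modulus of continuity in $L^1$. If $\nu$ has dimension below one, the bootstrap series visits the estimation window a vanishing fraction as often as the data do, and the bootstrap is inconsistent even after an arbitrary shift. Both statements hold for nonlinear $\Psi$ and need no separation condition.

For linear $\Psi$ and fair signs, $\nu$ is a Bernoulli convolution. These laws are regular for almost every $\rho>1/2$ \cite{So,PS,SS} and singular at reciprocals of Pisot numbers \cite{Er,Ga}. Hence the validity of the bootstrap depends on the arithmetic of the autoregressive coefficient.

The failure has a simple cause. Each residual contains a smoothing error of the size of the pilot bandwidth $b$. The recursion adds up many independent errors of this kind, and their sum erases the structure of $\nu$ at scales below $b$. The estimator works at a scale $h\ll b$.

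Several tools are borrowed. Lemma~\ref{L:mix} is the splitting argument of Dubins and Freedman \cite{DF}. Lemma~\ref{L:sparse} is a single-scale version of Hochman's uniform entropy dimension \cite{Ho}, and the use of the Berry--Esseen theorem to show that repeated convolutions are locally flat also follows \cite{Ho}. Lemma~\ref{L:var} uses tangent measures in the spirit of Preiss \cite{Pr}.

Section~\ref{S:frame} describes the model and the resampling scheme. Section~\ref{S:main} contains the assumptions and results. The proofs are in Section~\ref{S:tech} and Appendix~\ref{S:app}.

\section{Notation and framework}\label{S:frame}
We consider real-valued series. In the language of \cite{KF}, the function space $\mathcal S$ consists of the constants. (Read literally, the assumptions of \cite{KF} admit no larger space: they bound the Lipschitz constant of $X_t$ and put every point of the linear space $\mathcal S$ in the support of its law.)

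The innovations are i.i.d.\ and take the values $a_1<\dots<a_m$ with probabilities $p_1,\dots,p_m$. Put $g_i=\Psi+a_i$ and write $g\mu$ for the image of a measure $\mu$ under a map $g$. Under the assumptions below, the stationary law is the unique solution of $\nu=\sum_ip_i\,g_i\nu$. Its support $S$ is compact and satisfies $g_i(S)\subseteq S$. The convex hull $I$ of $S$ has the fixed points of $g_1$ and $g_m$ as endpoints.

Let $B(y,r)=[y-r,y+r]$ and $F_y(r)=\nu(B(y,r))$, and let $A^r$ be the closed $r$-neighborhood of a set $A$. By Feng and Hu \cite[Theorem 2.8]{FH} there is a number $s\le1$, the dimension of $\nu$, such that
\begin{equation}\label{E:dim}
\lim_{r\to0}\frac{\log F_y(r)}{\log r}=s\qquad\text{for $\nu$-almost every }y.
\end{equation}

We observe $X_0,\dots,X_n$ from the stationary series. The estimator at a point $x$ and the pilot are
\[
\hat\Psi_h(x)=\frac{\sum_{t=1}^nX_t\Delta(X_{t-1})}{\sum_{t=1}^n\Delta(X_{t-1})},\qquad
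\Phi(y)=\frac{\sum_{t=1}^nX_t\varphi_b(X_{t-1}-y)}{\sum_{t=1}^n\varphi_b(X_{t-1}-y)}.
\]
Here $\Delta(y)=K(|y-x|/h)$, and $\varphi_b$ is the $N(0,b^2)$ density. An estimate whose denominator vanishes is set to the sample mean $\bar X_n$ of the data.

\begin{algorithm}[Autoregression bootstrap]\
\begin{itemize}
\item[(1)] Compute the residuals $X_t-\Phi(X_{t-1})$, $1\le t\le n$, and subtract their mean $\bar\eps$.
\item[(2)] Draw $\eps_1^*,\dots,\eps_n^*$ with replacement from the centered residuals.
\item[(3)] Set $X_0^*=X_0$ and $X_t^*=\Phi(X_{t-1}^*)+\eps_t^*$. Compute $\hat\Psi_h^*(x)$ from this series.
\end{itemize}
\end{algorithm}
This is the scheme of \cite{KF} with a Gaussian kernel in the pilot. The truncation used there is eventually inactive here, because both series are bounded.

The point $x$ is drawn from $\nu$, independently of the data, so that estimation takes place at a typical state of the series. We write $\p^*$ and $\E^*$ for probability and expectation given the data and $x$. Let $B=B(x,h)$, and let $N$ and $N^*$ count the times $0\le t<n$ at which $X_t\in B$ and $X_t^*\in B$, respectively. Put $T=\hat\Psi_h(x)-\Psi(x)$ and $T^*=\hat\Psi_h^*(x)-\Phi(x)$. The error of the bootstrap, and its error after the best possible shift, are
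\[
d_n=\sup_z|\p^*(T^*\le z)-\p(T\le z\mid x)|,\qquad
\bar d_n=\inf_{z'}\sup_z|\p^*(T^*\le z+z')-\p(T\le z\mid x)|.
\]

\section{Consistency and inconsistency}\label{S:main}
We make the following assumptions.
\begin{itemize}
\item[(A1)] $K$ vanishes outside $[0,1]$, is continuously differentiable and nonincreasing on $[0,1]$, and $K(1)>0$.
\item[(A2)] $\Psi\in C^2(\R)$, $\Psi''$ is bounded, and $0<\ell\le\Psi'\le L<1$.
\item[(A3)] $2\le m<\infty$, all $p_i$ are positive, and the innovations have mean $0$ and variance $\sigma^2$.
\item[(A4)] $b\asymp n^{-\beta}$ and $h\asymp n^{-\gamma}$, where $0<\beta<\gamma<1$ and $\beta(2+q)<1$ for $q=\log(\min_ip_i)/\log L$.
\end{itemize}
Condition (A1) is the kernel condition of \cite{KF}. In (A4), the inequality $\beta<\gamma$ expresses oversmoothing, and the last inequality gives the pilot enough data near every point of $S$.

We call $\nu$ \emph{regular} if it has a density $f$ such that, for some $\alpha\in(0,1]$ and $C<\infty$,
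\begin{equation}\label{E:reg}
\int|f(y+u)-f(y)|\,dy\le C|u|^\alpha\qquad\text{for all }u\in\R.
\end{equation}
The density need not be bounded or continuous.

\begin{theorem}\label{T:main}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $\nu$ is regular, then $N^*/N\to1$ and $\bar d_n\to0$ in probability. If in addition $\gamma\ge1/3$, then $d_n\to0$ in probability.
\item[(ii)] If $s<1$, then $N^*/N\to0$ in probability, and there is a $c>0$ such that $\p(\bar d_n\ge c)\to1$.
\end{itemize}
\end{theorem}

The proof of (ii) shows what goes wrong. Along subsequences, either $T^*$ is asymptotically normal with a variance that exceeds the correct one by a diverging factor, or the window $B$ contains no bootstrap observation with probability bounded away from zero.

We say that the bootstrap \emph{works} if $d_n\to0$ in probability, and that it \emph{fails} if the conclusions of (ii) hold. Recall that a Pisot number is a real algebraic integer greater than one whose other conjugates have modulus less than one.

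\begin{corollary}\label{C:linear}
Let $\Psi(y)=\rho y$ with $0<\rho<1$, and put $H=-\sum_ip_i\log p_i$. Assume (A1), (A3) and (A4) with $\gamma\ge1/3$.
\begin{itemize}
\item[(i)] The bootstrap fails if $\rho<e^{-H}$.
\item[(ii)] It works for all $\rho\in(e^{-H},1)$ outside a set of Hausdorff dimension zero.
\item[(iii)] For fair $\pm1$ innovations, it works if $\rho=2^{-1/k}$ with $k\in\mathbb N$, and it fails if $1/\rho$ is a Pisot number in $(1,2)$.
\end{itemize}
\end{corollary}

This settles the question for the whole family of Andrews, with centered innovations: the bootstrap works if and only if $\rho=1/2$ and the two values are equally likely.

For fair signs, the bandwidths $h=n^{-1/3}$ and $b=n^{-1/5}$ satisfy (A4) for every $\rho<2^{-1/3}$. They also satisfy the bandwidth condition of \cite{KF} with $\phi(h)=h$ and $\alpha=1$. With this single choice the bootstrap works for almost every $\rho\in(1/2,2^{-1/3})$ and fails at $\rho=(\sqrt5-1)/2$, although $S$ is an interval in all these cases. The dimension drop established in the recent preprint \cite{CFMZ} adds the reciprocals of the two quartic Salem numbers in $(1,2)$ to the list of failures.

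The Gaussian pilot is convenient because it turns out to be monotone. The failure also occurs when one kernel satisfying (A1) is used in both stages, as in \cite{KF}.

\begin{proposition}\label{P:same}
Let $\Psi(y)=\rho y$ with $0<\rho\le1/10$, and let the innovations be fair signs. Use $K(u)=e^{-u^2/2}\mathbf 1_{[0,1]}(u)$ both in the estimator and in the pilot. If (A4) holds and $b$ is an integer power of $\rho$, the bootstrap fails.
\end{proposition}

In all failing cases the bootstrap innovations converge to the true ones in every Mallows metric, by Lemma~\ref{L:pilot}. Thus the conclusion of \cite[Theorem 4.1]{KF} survives, and what breaks down is the small ball approximation in \cite[Proposition 4.5]{KF}. Two matters remain open: general discontinuous pilot kernels, and laws of dimension one that are not regular.

\section{Technical results}\label{S:tech}
Throughout, $n$ is large, $\Lambda=\log n$ and $k_n=\lceil\Lambda^2\rceil$. Positive constants $c,C$ may change from line to line and never depend on $n$, $x$ or the data. We write $\mu(\chi)=\int\chi\,d\mu$, and $V(\chi)$ for the total variation of a function $\chi$.

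For a word $w=i_1\dots i_k$ put $g_w=g_{i_1}\circ\dots\circ g_{i_k}$ and $p_w=p_{i_1}\cdots p_{i_k}$. Since $\log\Psi'$ is Lipschitz and the maps contract, $\sup_Ig_w'\le C\inf_Ig_w'$. For $0<r\le1$ let $W_r$ be the set of words with $\sup_Ig_w'\le r$ that have no shorter prefix with this property. Then
\begin{equation}\label{E:words}
\nu=\sum_{w\in W_r}p_w\,g_w\nu,\qquad cr\le g_w'\le r\ \text{ on $I$ for }w\in W_r.
\end{equation}
A variable with law $\nu$ can be written as $\lim_kg_{i_1\dots i_k}(0)$ with i.i.d.\ digits. Given that its digits begin with $w\in W_r$, its law is $g_w\nu$. Let $\mathcal P_r$ be the partition of $\R$ into the cells $[jr,(j+1)r)$.

The first four lemmas concern $\nu$ and the pilot. They are proved in the appendix.

\begin{lemma}\label{L:balls}
There is a $\kappa>0$ such that the following holds for all $r,\delta\in(0,1]$.
\begin{itemize}
\item[(a)] $F_y(r)\ge cr^q$ for $y\in S$.
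\item[(b)] $F_y(\delta r)\le C\delta^\kappa F_y(r)$ for $y\in\R$. In particular, $F_y(\delta)\le C\delta^\kappa$.
\item[(c)] The measure $\nu(dy)/F_y(r)$ gives mass at most $1$ to each interval of length $r$. Hence, for every finite measure $\mu$ and Borel set $A$,
\[
\int_A\frac{\mu(B(y,r))}{F_y(r)}\,\nu(dy)\le2\mu(A^r).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{L:sparse}
Let $s<1$ and $\eta>0$. There is an integer $Q$ with the following property. For every $r\le1$ there is a union $A$ of cells of $\mathcal P_{r/Q}$ such that $\nu(A)\ge1-\eta$ and each cell of $\mathcal P_r$ contains at most $\eta Q$ of them.
\end{lemma}

Put $f_b=\nu*\varphi_b$ and $\nu_y(dz)=\varphi_b(z-y)\nu(dz)/f_b(y)$. Differentiating twice gives the familiar identity
\begin{equation}\label{E:v}
v_b(y):=b^{-2}\operatorname{Var}(\nu_y)=1+b^2(\log f_b)''(y).
\end{equation}

\begin{lemma}\label{L:var}\
\begin{itemize}
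\item[(a)] If $\nu$ is regular, then $\|f_b-f\|_1+b\|f_b'\|_1\le Cb^\alpha$ and $\nu(|v_b-1|>b^{\alpha/2})\le Cb^{\alpha/2}$.
\item[(b)] If $s<1$, there is a $c_1>0$ such that $\nu(|v_b-1|\ge c_1)\ge c_1$ for all small $b$.
\end{itemize}
\end{lemma}

Define $R=\Psi-\Phi-\bar\eps$, so that the $t$-th centered residual is $\eps_t+R(X_{t-1})$. Let $D$ and $D^+$ be the closed neighborhoods of $S$ with radii $10b\sqrt\Lambda/(1-L)$ and $2b\Lambda$.

\begin{lemma}\label{L:pilot}
On events $\mathcal G_n$ with $\p(\mathcal G_n)\to1$, the data have the following properties.
\begin{itemize}
\item[(a)] On $D^+$ we have $|\Phi'-\Psi'v_b|\le n^{-c}$ and $\Lambda^{-3}\le\Phi'\le\Lambda^3$. If $[y,y']\subseteq D^+$, then
\[
|\Phi'(y)-\Phi'(y')|\le n^{-c}+\Lambda^4|y-y'|/b.
\]
\item[(b)] On $D$, the map $\Phi$ is strictly increasing and $|\Phi-\Psi|+|R|\le Cb\sqrt\Lambda$. Moreover, $\Phi(y)+a_i+R(z)\in D$ for all $y\in D$, $z\in S$ and $i\le m$.
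\item[(c)] The empirical law of the pairs $(X_{t-1},\eps_t)$ is within $\Lambda^2n^{-1/2}$ of $\nu\otimes\mathcal L(\eps_1)$ in the Mallows metric of order one.
\end{itemize}
\end{lemma}

From now on we work on $\mathcal G_n$. Under $\p^*$ the bootstrap series is a Markov chain on $D$. Let $a_{i_t}$ be the true innovation contained in the residual drawn at time $t$. By Lemma~\ref{L:pilot}(b) and the contraction property of $\Psi$, for every starting point in $D$,
\begin{equation}\label{E:shadow}
|X_t^*-g_{i_t\dots i_1}(X_0^*)|\le Cb\sqrt\Lambda\qquad\text{for all }t.
\end{equation}
This bound is much larger than $h$, and $\Phi$ need not be a contraction. We use monotonicity to reach the scale $h$.

\begin{lemma}\label{L:mix}
The bootstrap chain has a unique stationary law $\pi$ on $D$. There is a constant $\theta<1$ such that, for every $\chi$ of bounded variation,
\[
\sup_{y\in D}\big|\E^*[\chi(X_t^*)\mid X_0^*=y]-\pi(\chi)\big|\le C\theta^tV(\chi).
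\]
The same holds for the original chain on $S$, with $\nu$ in place of $\pi$.
\end{lemma}
\begin{proof}
A stationary law exists because $D$ is compact and $\Phi$ is continuous. The random map $X_0^*\mapsto X_k^*$ is increasing on $D$. By \eqref{E:shadow} we can fix $k$ such that this map sends all of $D$ below the midpoint of $I$ when $i_1=\dots=i_k=1$, and above it when $i_1=\dots=i_k=m$. By Lemma~\ref{L:pilot}(c), each of these events has probability at least $c=(\min_ip_i/2)^k$.

The preimage of a half-line is therefore always the trace of a half-line on $D$, and with probability at least $c$ it is $\emptyset$ or $D$. So $k$ steps contract the Kolmogorov distance between two laws on $D$ by the factor $1-c$. The claim follows by writing $\chi$ as a difference of monotone functions. The proof for the original chain is identical.
\end{proof}

The next lemma says that early visits and quick returns to $B$ are rare.

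\begin{lemma}\label{L:returns}
The quantity
\[
\Gamma_n^*=k_n\pi(B)+\sum_{t=0}^{k_n}\p^*(X_t^*\in B)+\sup_{y\in B}\sum_{t=1}^{k_n}\p^*(X_t^*\in B\mid X_0^*=y)
\]
tends to zero in probability. So does its analogue $\Gamma_n$ for the original chain.
\end{lemma}
\begin{proof}
Integrate over $x$. By Lemma~\ref{L:balls}(b), the first two terms contribute at most $Ck_nh^\kappa$. If $X_0^*$ and $X_t^*$ both lie in $B$, then \eqref{E:shadow} gives $|x-g_w(x)|\le Cb\sqrt\Lambda$ for $w=i_t\dots i_1$. The law of $w$ depends neither on $x$ nor on the starting point. The map $z\mapsto z-g_w(z)$ has slope at least $1-L$, so for each $w$ this inequality confines $x$ to an interval of length $Cb\sqrt\Lambda$. Thus the third term contributes at most $Ck_n(b\Lambda)^\kappa$. The same bounds apply to the original chain.
\end{proof}

Define
\[
\lambda_n^*=n\pi(B),\qquad
\mu_n^*=\frac{\pi\big(\Delta\cdot(\Phi-\Phi(x))\big)}{\pi(\Delta)},\qquad
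\sigma_n^{*2}=\frac{\sigma^2\pi(\Delta^2)}{n\,\pi(\Delta)^2},
\]
the last two when $\pi(B)>0$. Define $\lambda_n,\mu_n,\sigma_n$ in the same way from $\nu$ and $\Psi$. By (A1), $\sigma_n^{*2}\asymp1/\lambda_n^*$ and $\sigma_n^2\asymp1/\lambda_n$. Lemma~\ref{L:balls}(c) gives $\E[1/\lambda_n]\le C/(nh)$, so $\lambda_n\to\infty$ in probability.

\begin{lemma}\label{L:clt}
Fix a sequence of data sets in $\mathcal G_n$ and of points $x\in S$ along which $\Gamma_n^*\to0$. Then $\E^*N^*=\lambda_n^*+o(1)$, and the following holds under $\p^*$.
\begin{itemize}
\item[(a)] If $\lambda_n^*\to\infty$, then $N^*/\lambda_n^*\to1$ in probability and $(T^*-\mu_n^*)/\sigma_n^*\Rightarrow N(0,1)$.
\item[(b)] If $\lambda_n^*$ is bounded, then $\liminf_n\p^*(N^*=0)>0$.
\end{itemize}
The same statements without stars hold for the original series, along points $x$ with $\Gamma_n\to0$.
\end{lemma}
\begin{proof}
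Let $\chi$ vanish outside $B$ and satisfy $V(\chi)\le1$. By Lemma~\ref{L:mix}, $\E^*\chi(X_t^*)=\pi(\chi)+O(n^{-3})$ for $t\ge k_n$. Together with $\Gamma_n^*\to0$, this gives the formula for $\E^*N^*$.

The covariances of $\chi(X_t^*)$ at lags above $k_n$ are also $O(n^{-3})$. For $t\ge k_n$, the absolute covariances at lags $0,\dots,k_n$ sum to at most
\[
\p^*(X_t^*\in B)\big\{1+\Gamma_n^*+(k_n+1)(\pi(B)+n^{-3})\big\}\le C(\pi(B)+n^{-3}).
\]
The times before $k_n$ are negligible. In case (a) we conclude that
\begin{equation}\label{E:lln}
\sum_{t=0}^{n-1}\chi(X_t^*)=n\pi(\chi)+O_{\p^*}\big(\sqrt{\lambda_n^*}\big).
\end{equation}
Put $\chi_0=\Delta\cdot(\Phi-\Phi(x)-\mu_n^*)$. On the event $N^*>0$,
\[
T^*-\mu_n^*=\frac{\sum_t\chi_0(X_{t-1}^*)+\sum_t\Delta(X_{t-1}^*)\eps_t^*}{\sum_t\Delta(X_{t-1}^*)}.
\]
We have $\pi(\chi_0)=0$ and $V(\chi_0)\le Ch\Lambda^3\to0$. So by \eqref{E:lln} the first sum is $o_{\p^*}(\sqrt{\lambda_n^*})$. Applied to multiples of $\mathbf 1_B$, $\Delta$ and $\Delta^2$, \eqref{E:lln} shows that the corresponding sums are equivalent in probability to $\lambda_n^*$, $n\pi(\Delta)$ and $n\pi(\Delta^2)$. The $\eps_t^*$ are bounded and centered, and their variance tends to $\sigma^2$ by Lemma~\ref{L:pilot}. The martingale central limit theorem now yields (a).

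For (b), let $\lambda_n^*\le M\in\mathbb N$. Cut the time range into $4M$ nearly equal blocks and discard the first $k_n$ times of each. The expected number of visits to $B$ at discarded times tends to zero. Given the past up to the start of a block, the expected number of visits in the rest of it is at most $1/4+o(1)$, by Lemma~\ref{L:mix}. Hence $\p^*(N^*=0)\ge2^{-4M}-o(1)$. The proof for the original series is the same.
\end{proof}

It remains to compare $\pi$ and $\nu$ on $B$. We begin with the regular case.

\begin{proposition}\label{P:regular}
If $\nu$ is regular, then $\sup_\chi|\pi(\chi)-\nu(\chi)|=o_p(F_x(h))$. The supremum is over all $\chi$ that vanish outside $B$ and satisfy $V(\chi)\le1$.
\end{proposition}
\begin{proof}
We first show that $\nu$ is nearly invariant in total variation under the bootstrap transition kernel $P$. One bootstrap step applies a map $g_i\circ M$, where $M(y)=\Psi^{-1}(\Phi(y)+R(z))$ for some $z\in S$. By Lemma~\ref{L:pilot}, $M$ is injective on $S$ and $|M(y)-y|\le e:=Cb\sqrt\Lambda$ there. Let $G=\{y\in S:|v_b(y)-1|\le b^{\alpha/2}\}$. On $G$ we have $|M'-1|\le n^{-c}$. A change of variables gives, for every Borel set $A$,
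\[
M\nu(A)-\nu(A)\le\nu(G^c)+\int_G|f-(f\circ M)M'|\,dy.
\]
It also gives $\int_G|\psi\circ M|\,dy\le2\|\psi\|_1$ for every $\psi\in L^1$. Furthermore, $|f_b(y)-f_b(M(y))|\le\int_{y-e}^{y+e}|f_b'|$. The right-hand side above is therefore at most
\[
\nu(G^c)+3\|f-f_b\|_1+2e\|f_b'\|_1+2n^{-c},
\]
which is polynomially small by Lemma~\ref{L:var}(a).

Averaging over the residuals shows that $\nu P$ is within $n^{-c}$ of $\sum_i\hat p_i\,g_i\nu$ in total variation, where $\hat p_i$ is the sample frequency of $a_i$. By Lemma~\ref{L:pilot}(c), $\|\nu P-\nu\|_{TV}\le n^{-c}$. Hence $\tilde\nu=\nu P^{k_n}$ satisfies $\|\tilde\nu-\nu\|_{TV}\le k_nn^{-c}\to0$. By Lemma~\ref{L:mix},
\[
|\pi(\chi)-\nu(\chi)|\le|\tilde\nu-\nu|(B)+C\theta^{k_n}.
\]
The first term is $o_p(F_x(h))$ by Lemma~\ref{L:balls}(c), and the second by Lemma~\ref{L:balls}(a).
\end{proof}

The following result is the core of the paper.

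\begin{proposition}\label{P:singular}
If $s<1$, then $\pi(B)=o_p(F_x(h))$.
\end{proposition}
\begin{proof}
Fix $0<\zeta<\min(\gamma,1/2)-\beta$ and put $u=bn^{-\zeta}$. Then $u$ is polynomially smaller than $b$, and polynomially larger than $h$ and $n^{-1/2}$. Fix $\eta\in(0,1)$, and take $Q$ and $A$ from Lemma~\ref{L:sparse} with $r=Qu$. We claim that, uniformly on $\mathcal G_n$ and with $C$ independent of $\eta$,
\begin{equation}\label{E:claim}
\pi(A^h)\le C\eta^{2/3}+o(1).
\end{equation}
This suffices. Indeed, Lemma~\ref{L:balls}(c) gives, for every $\delta>0$,
\[
\nu\{x:\pi(B(x,h))>\delta F_x(h)\}\le\eta+2\pi(A^h)/\delta,
\]
and $\eta$ is arbitrary.

Choose $k$ so that a binomial variable with parameters $k$ and $c_1$ is at least $Q^2$ with probability at least $1-\eta$. Here $c_1$ comes from Lemma~\ref{L:var}(b). Below, exponents of $\Lambda$ may depend on $k$.

\emph{Step 1: replacing the empirical residuals.} Let $Y_0\sim\pi$. Independently, let $(Z_j,e_j)$, $1\le j\le k$, be i.i.d.\ with law $\nu\otimes\mathcal L(\eps_1)$, and put
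\[
Y_j=\Phi(Y_{j-1})+e_j+R(Z_j).
\]
By Lemma~\ref{L:pilot}(b), all $Y_j$ lie in $D$. If the pairs were drawn from the sample instead, $Y_k$ would have law $\pi$. By Lemma~\ref{L:pilot}(c) we can couple the two kinds of draws so that, with probability $1-o(1)$, their second coordinates agree and their first coordinates differ by at most $\Lambda^3n^{-1/2}$. By Lemma~\ref{L:pilot}(a), the two recursions then differ by at most $\Lambda^Cn^{-1/2}=o(u)$. Hence
\[
\pi(A^h)\le\p^*(Y_k\in A^u)+o(1).
\]

\emph{Step 2: linearization.} Condition on $Y_0$, on the $e_j$, and on the prefix $w_j\in W_{\sqrt{bu}}$ of the digits of each $Z_j$. Then $Y_k$ is a smooth function of $(Z_1,\dots,Z_k)$ on the box $\prod_jg_{w_j}(I)$. Across the box, every $Z_j$ and $Y_j$ varies by at most $\Lambda^Cbn^{-\zeta/2}$, and so stays in $D^+$. The partial derivatives are
\[
\frac{\partial Y_k}{\partial Z_j}=R'(Z_j)\prod_{i=j}^{k-1}\Phi'(Y_i).
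\]
By Lemma~\ref{L:pilot}(a), they differ by at most $n^{-c}$ from their values $\omega_j$ at the lowest corner of the box.

Call $j$ \emph{active} if $g_{w_j}(I)$ contains a point where $|v_b-1|\ge c_1$. Before conditioning, the indices are active independently, each with probability at least $c_1$. At the cost of probability $\eta$, we may therefore assume that at least $Q^2$ indices are active. Since $R'=\Psi'(1-v_b)+O(n^{-c})$, an active index has $|R'|\ge\ell c_1/2$ on $g_{w_j}(I)$. Consequently $\Lambda^{-C}\le|\omega_j|\le\Lambda^C$.

\emph{Step 3: a sum of comparable terms.} Let $\mathcal J$ consist of the first $Q^2$ active indices. Condition further on $Z_j$ for $j\notin\mathcal J$, and on the prefix in $W_{u/|\omega_j|}$ of the digits of $Z_j$ for $j\in\mathcal J$. This prefix extends $w_j$, because $u/|\omega_j|<\sqrt{bu}$. The $Z_j$ with $j\in\mathcal J$ remain independent, and each ranges over an interval of length at most $\Lambda^Cu$. By Step 2,
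\[
Y_k=y^\circ+u\sum_{j\in\mathcal J}\xi_j+O(n^{-c}\Lambda^Cu).
\]
Here $y^\circ$ is fixed by the conditioning, and $\xi_j$ is $\omega_jZ_j/u$ minus its conditional mean. By \eqref{E:words}, $|\xi_j|\le C$ and $\operatorname{Var}\xi_j\ge c$, with constants that depend only on the model.

The sum $\Xi=\sum_{j\in\mathcal J}\xi_j$ has standard deviation of order $Q$. By the Berry--Esseen theorem, it falls into any given interval of length $5$ with probability at most $C/Q$. By Chebyshev's inequality, $|\Xi|>MQ$ with probability at most $C/M^2$. The set $A^{2u}$ is a union of intervals of length $5u$, and for $M\ge1$ at most $CM\eta Q$ of them meet $B(y^\circ,MQu)$. So the conditional probability of $Y_k\in A^u$ is at most $CM\eta+C/M^2$. The choice $M=\eta^{-1/3}$ gives \eqref{E:claim}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
In each part we restrict the data and $x$ to events $\mathcal E_n\subseteq\mathcal G_n$ with $\p(\mathcal E_n)\to1$, on which the finitely many limits in probability that we use hold uniformly. Lemma~\ref{L:clt} then applies along every sequence of outcomes in $\mathcal E_n$. In particular, $(T-\mu_n)/\sigma_n\Rightarrow N(0,1)$ and $N/\lambda_n\to1$, given $x$.

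(i) Apply Proposition~\ref{P:regular} to multiples of $\mathbf 1_B$, $\Delta$ and $\Delta^2$. This gives $\lambda_n^*/\lambda_n\to1$ and $\sigma_n^*/\sigma_n\to1$. Lemma~\ref{L:clt}(a) and P\'olya's theorem yield $N^*/N\to1$ and $\bar d_n\to0$.

Next, $\sup_B|\Phi'-\Psi'|=o_p(1)$ by Lemmas~\ref{L:var}(a) and \ref{L:pilot}(a). The function $\Delta\cdot(\Psi-\Psi(x))/h$ has uniformly bounded variation, so Proposition~\ref{P:regular} applies to it as well. Together these facts give $\mu_n^*-\mu_n=o_p(h)$. Since $F_x(h)/h\to2f(x)$ almost surely, $h/\sigma_n=O_p(\sqrt{nh^3})$. For $\gamma\ge1/3$ we obtain $\mu_n^*-\mu_n=o_p(\sigma_n)$, and hence $d_n\to0$.

(ii) Proposition~\ref{P:singular} gives $\lambda_n^*/\lambda_n\to0$. Since $\E^*N^*=\lambda_n^*+o(1)$, we get $N^*/N\to0$. Suppose that $\bar d_n\to0$ along some subsequence of outcomes in $\mathcal E_n$. After passing to a further subsequence, $\lambda_n^*$ either tends to infinity or is bounded.

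In the first case both laws are asymptotically normal and $\sigma_n^*/\sigma_n\to\infty$, so $\bar d_n\to1/2$. In the second case, by Lemma~\ref{L:clt}(b), $T^*$ has an atom at $\bar X_n-\Phi(x)$ whose mass is bounded below, whereas the distribution function of $T$ is uniformly close to a continuous one. Both cases contradict $\bar d_n\to0$. Thus $\liminf_n\inf_{\mathcal E_n}\bar d_n>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:linear}]
Part (i) follows from the standard bound $s\le H/\log(1/\rho)$; see \cite[Proposition 1.1]{SS}.

For (iii), if $\rho=2^{-1/k}$, then $\nu$ has the uniform law of $\sum_{j\ge0}\pm2^{-j}$ as a convolution factor. So \eqref{E:reg} holds with $\alpha=1$. If $1/\rho\in(1,2)$ is a Pisot number, Garsia \cite{Ga} proved that the entropy of $\sum_{j<k}\pm\rho^j$, divided by $k$, has a limit smaller than $\log(1/\rho)$. The standard bound, applied to $k$ steps of the recursion for large $k$, gives $s<1$.

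For (ii) we use the following result of Shmerkin and Solomyak \cite[proof of Theorem A, summarized in Section 1.5]{SS}. For all $\rho\in(e^{-H},1)$ outside a set of Hausdorff dimension zero, $\nu=\nu_1*\nu_2$ with compactly supported factors such that $|\hat\nu_2(\xi)|\le C|\xi|^{-\delta}$ for some $\delta>0$, and the $L^r$ dimension $s_r$ of $\nu_1$ tends to $1$ as $r\downarrow1$. Here $s_r$ is defined by $\sum_{J\in\mathcal P_t}\nu_1(J)^r=t^{(r-1)s_r+o(1)}$ as $t\to0$.

Regularity follows by the usual interpolation argument. Let $\psi_j$ be a Littlewood--Paley kernel at frequency $2^j$, let $1<r<2$, and put $r'=r/(r-1)$. Then $\|\psi_j*\nu_1\|_r\le2^{j(1-s_r+o(1))/r'}$. Convolution with $\nu_2$, localized smoothly to these frequencies, has norm $O(1)$ on $L^1$ and $O(2^{-j\delta})$ on $L^2$. Hence it has norm $O(2^{-2j\delta/r'})$ on $L^r$. If $1-s_r<2\delta$, then $\|\psi_j*\nu\|_r\le C2^{-j\alpha}$ for some $\alpha\in(0,1)$. So $\nu$ has a density in the Besov space $B^\alpha_{r,\infty}$, and compact support gives \eqref{E:reg}.
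\end{proof}

\appendix
\section{Appendix}\label{S:app}

\begin{proof}[Proof of Lemma~\ref{L:balls}]
(a) Take the least $k\ge0$ with $L^k|I|\le r$. The point $y$ lies in $g_w(I)$ for some word $w$ of length $k$. So $F_y(r)\ge p_w\ge L^{kq}\ge cr^q$.

(b) Since $\nu$ is not a point mass, there are $\delta_0,c_0>0$ such that every interval of length $\delta_0$ has mass at most $1-c_0$. Use \eqref{E:words} at the scale $r/(2+2|I|)$, so that the intervals $g_w(I)$ have length at most $r/2$. Let $\delta_1$ be a small constant. Then every $g_w(I)$ that meets $B(y,\delta_1r)$ lies in $B(y,r)$, and the preimage of $B(y,\delta_1r)$ in $I$ has length at most $\delta_0$. Hence $F_y(\delta_1r)\le(1-c_0)F_y(r)$. Iteration gives (b).

(c) If $J$ is an interval of length $r$ and $y\in J$, then $F_y(r)\ge\nu(J)$. This is the first claim. The second follows by Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:sparse}]
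Let $J\in\mathcal P_r$ and $J'\in\mathcal P_{r/Q}$ be the cells that contain $y$, and put $\iota(y)=\log(\nu(J)/\nu(J'))\ge0$. We show that $\iota/\log Q\to s$ in $\nu$-probability as $Q\to\infty$, uniformly in $r\le1$. The lemma then follows: for $s<s'<1$, let $A$ consist of the cells with $\nu(J')\ge Q^{-s'}\nu(J)>0$. Each $J$ contains at most $Q^{s'}$ of them.

\emph{Upper bound for the mean.} Let $H(\mu,r)$ be the entropy of $\mathcal P_r$ under $\mu$. The mean of $\iota$ is the conditional entropy $E(r)=H(\nu,r/Q)-H(\nu,r)$, and conditional entropy is concave in the measure. For $w\in W_t$, the bounds in \eqref{E:words} give $|H(g_w\nu,tr)-H(\nu,r)|\le C$ for all $r$. Therefore $E(tr)\ge E(r)-C$ for all $t\le1$, with $C$ independent of $Q$, $r$ and $t$.

Average this inequality over $t=1,Q^{-1},\dots,Q^{-j}$ and let $j\to\infty$. The left side telescopes, and $H(\nu,r)/\log(1/r)\to s$ by \eqref{E:dim}; see \cite{Yo}. We obtain $E(r)\le s\log Q+C$.

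\emph{Lower bound in probability.} Fix $\delta\in(0,1)$. By \eqref{E:dim} there are $u_0>0$ and a set $G$ with $\nu(G)\ge1-\delta$ such that $F_y(u)\le u^{s-\delta}$ for $y\in G$ and $u\le u_0$. Put $\nu'=\sum_wp_w\,g_w(\nu|_G)$, the sum being over $W_{r/(2+2|I|)}$. Then $\nu'\le\nu$, and $\nu'$ has mass at least $1-\delta$.

The preimage of $J'$ in $I$ under such a $g_w$ has length at most $C/Q$. If it is nonempty, $g_w(I)$ lies in the union $3J$ of $J$ and its two neighbors. So for large $Q$,
\[
\nu'(J')\le CQ^{\delta-s}\nu(3J).
\]
The cells with $\nu(J')>2\nu'(J')$ have total $\nu$-mass at most $2\delta$. The cells with $\nu(3J)>\nu(J)/\delta$ have total mass at most $3\delta$. Outside these cells, $\iota\ge(s-\delta)\log Q-\log(2C/\delta)$. Since $\iota\ge0$ and $\delta$ is arbitrary, the two bounds imply the claimed convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:var}]
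(a) Write $\varphi=\varphi_1$. For $j=1,2$,
\[
b^jf_b^{(j)}(y)=\int\big(f(y-bu)-f(y)\big)\varphi^{(j)}(u)\,du,
\]
and the same integral with $j=0$ equals $f_b(y)-f(y)$. By \eqref{E:reg}, all three functions have $L^1$ norm at most $Cb^\alpha$. By Markov's inequality, $(b|f_b'|+b^2|f_b''|)/f_b\le b^{\alpha/2}$ outside a set of probability $Cb^{\alpha/2}$ under the density $f_b$, and hence also under $f$. Now use \eqref{E:v}.

(b) Suppose that the claim is false. Then $v_b\to1$ in $\nu$-probability along a sequence $b\to0$. For $y\in S$ let $\tau_y$ be the image of $\nu/F_y(b)$ under $z\mapsto(z-y)/b$. Take $Q$ and $A$ from Lemma~\ref{L:sparse} with $\eta=1/20$ and $r=b$. Consider the three quantities
\[
\int\frac{\tau_y(dz)}{1+z^2},\qquad
\int_{[-1,1]}\min\big(1,|v_b(y+bz)-1|\big)\,\tau_y(dz),\qquad
\frac{\nu(B(y,b)\setminus A)}{F_y(b)}.
\]
By Lemma~\ref{L:balls}(c), their means under $\nu(dy)$ are at most $C$, $o(1)$ and $1/10$. By Markov's inequality we can choose $y=y_b$ for which they are at most $4C$, $o(1)$ and $2/5$.

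Along a subsequence, $\tau_y$ converges vaguely to a measure $\tau$ with $\int(1+z^2)^{-1}d\tau<\infty$. By Lemma~\ref{L:balls}(b), $\tau$ has no atoms, so $\tau([-1,1])=1$. The first bound also shows that
\[
v_b(y+bz)-1=(\log(\tau_y*\varphi))''(z)\longrightarrow(\log(\tau*\varphi))''(z)
\]
locally uniformly. By the second bound, the limit vanishes $\tau$-almost everywhere on $[-1,1]$, hence on an uncountable set. It is real analytic, so it vanishes identically.

Thus $\tau*\varphi$ is an exponential function. It is bounded by $C(1+z^2)$, so it is constant. Taking Fourier transforms shows that $\tau$ is a multiple of Lebesgue measure, with density $1/2$. By the third bound, however, $\tau_y$ gives mass at least $3/5$ to a union of at most $3\eta Q$ subintervals of $[-1,1]$, each of length at most $1/Q$. Since $Q$ is fixed, this mass is at most $3\eta/2+o(1)$. This is a contradiction.
\end{proof}

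\begin{proof}[Proof of Lemma~\ref{L:pilot}]
\emph{Reduction to independent samples.} For each $t$, recompute $X_{t-1}$ from the same innovations after replacing $X_{t-k_n}$ by a fresh independent copy. This changes $X_{t-1}$ by at most $CL^{k_n}$, which is smaller than any power of $1/n$. The modified pairs $(X_{t-1},\eps_t)$ have law $\nu\otimes\mathcal L(\eps_1)$ and are independent within each residue class of $t$ modulo $k_n$. This law lives on $m$ bounded segments, so the empirical law of each class has expected Mallows distance $O(\sqrt{k_n/n})$ from it. Markov's inequality gives (c).

\emph{The measures $\nu_y$.} Let $y\in D^+$, $d=\operatorname{dist}(y,S)$ and $d'=d+b\sqrt{8\Lambda}$. For $z\in S$ put
\[
k_y(z)=\exp\Big(-\frac{(z-y)^2-d^2}{2b^2}\Big)\le1,\qquad U=\frac{z-y}b,\qquad\tilde U=\frac{\Psi(z)-\Psi(y)}b.
\]
Then $\nu_y=k_y\,\nu/\Omega_y$, where $\Omega_y=\nu(k_y)$. Within $b/\Lambda$ of a point of $S$ nearest to $y$ we have $k_y\ge e^{-5/2}$. So Lemma~\ref{L:balls}(a) and (A4) give
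\begin{equation}\label{E:mass}
\Omega_y\ge c(b/\Lambda)^q\ge n^{c-1}b^{-2}.
\end{equation}
Outside $B(y,d')$ we have $k_y\le n^{-4}$, so this region has $\nu_y$-mass at most $n^{-3}$. Hence $\nu_y(|U|^j)\le C\Lambda^j$ for $j\le3$. It follows that $v_b\le C\Lambda^2$. Since $bv_b'$ is the third central moment of $U$, also $|v_b'|\le C\Lambda^3/b$.

Let $z_0$ be the mean of $\nu_y$, so that $|z_0-y|\le Cb\Lambda$. On $B(z_0,b/\Lambda)$ the weight $k_y$ varies by a bounded factor. By Lemma~\ref{L:balls}(b), $\nu_y(B(z_0,\delta b/\Lambda))\le C\delta^\kappa\le1/2$ for a small constant $\delta$. Therefore $v_b\ge c\Lambda^{-2}$ on $D^+$.

\emph{The stochastic error.} Let $\langle\cdot\rangle$ denote the average over the observed pairs $(z,\eps)=(X_{t-1},\eps_t)$ with weights proportional to $k_y(z)$. Then
\[
\Phi(y)=\Psi(y)+b\langle\tilde U\rangle+\langle\eps\rangle,\qquad
\Phi'(y)=\langle U\tilde U\rangle-\langle U\rangle\langle\tilde U\rangle+b^{-1}\big(\langle U\eps\rangle-\langle U\rangle\langle\eps\rangle\big).
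\]
For $\psi\in\{1,U,\tilde U,U\tilde U,\eps,U\eps\}$, the variable $k_y\psi$ is bounded by $C\Lambda^2$ and has second moment at most $C\Lambda^4\Omega_y$. It is Lipschitz in $y$ and $z$, with a constant that is polynomial in $n$. Apply Bernstein's inequality to each residue class and take a union bound over a polynomially fine grid of values $y$. With probability tending to one, simultaneously for all $y\in D^+$, the sample mean of $k_y\psi$ is within $\Lambda^6\sqrt{\Omega_y/n}$ of its expectation. By \eqref{E:mass}, this error is at most $bn^{-c}\Omega_y$.

The variables $k_y\eps$ and $k_yU\eps$ have expectation zero, and $\tilde U=\Psi'(y)U+O(bU^2)$. Hence, uniformly on $D^+$,
\[
\Phi(y)=\nu_y(\Psi)+o(b),\qquad\Phi'(y)=\Psi'(y)v_b(y)+O(n^{-c}).
\]
Together with the bounds on $v_b$ and $v_b'$, this proves (a).

\emph{Invariance and monotonicity.} Up to $O(n^{-3})$, $\nu_y(\Psi)$ equals $\Psi(z)$ for some $z$ in the convex hull of $S\cap B(y,d')$. Such a $z$ is within $d'$ of $y$ and within $d'$ of $S$. Therefore
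\[
|\Phi(y)-\Psi(y)|\le d+3b\sqrt\Lambda,\qquad\operatorname{dist}(\Phi(y),\Psi(S))\le Ld+3b\sqrt\Lambda.
\]
By (c), the mean of the true innovations is $o(b)$. So $|\bar\eps|\le4b\sqrt\Lambda$, and $|R|\le7b\sqrt\Lambda$ on $S$. The bound on $|\Phi-\Psi|+|R|$ in (b) follows. For $z\in S$, the point $\Phi(y)+a_i+R(z)$ is within $Ld+10b\sqrt\Lambda$ of $S$, so it lies in $D$ whenever $y$ does.

Finally, let $y<y'$ lie in $D$. If $y'-y\le b\Lambda$, then $[y,y']\subseteq D^+$, where $\Phi'>0$. Otherwise $\Phi(y')-\Phi(y)\ge\ell b\Lambda-Cb\sqrt\Lambda>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:same}]
Here $s\le\log2/\log10<1$. Write $b=\rho^{k-1}$. The intervals $g_w(I)$ with $w$ of length $k$ are shorter than $b/4$ and more than $7b/4$ apart. Redefine $D=S^{b/4}$ and $D^+=S^{b/2}$. For $y\in D^+$, the window $B(y,b)$ contains exactly one of these intervals, say $I_y$, and misses the others. On $D^+$, the pilot is therefore the Gaussian pilot computed from the regressors in $I_y$.

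Restrict $k_y$ and $\nu_y$ to $I_y$, and let $v_b=b^{-2}\operatorname{Var}(\nu_y)$. The proofs of Lemma~\ref{L:pilot}(a) and (c) are unchanged. Since $v_b\le1/64$, the conclusion of Lemma~\ref{L:var}(b) holds.

Moreover, $\Phi(y)$ is within $o(b)$ of the interval $\rho I_y$. Together with $\Phi'>0$, this shows that $\Phi$ is increasing on $D$. It also gives $|\Phi-\Psi|+|R|\le Cb$ on $D$ and $|R|\le\rho b/2+o(b)$ on $S$. So for $y\in D$ and $z\in S$, the point $\Phi(y)+a_i+R(z)$ is within $\rho b<b/4$ of $S$. This is Lemma~\ref{L:pilot}(b).

Apart from these conclusions, the proof of Theorem~\ref{T:main}(ii) uses only two facts about $D$ and $D^+$: that $B\subseteq D$, and that $D^+$ contains every $o(b)$-neighborhood of $D$. Both remain true, so that proof applies.
\end{proof}

\end{document}
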